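# A Dimension-Free Speed Law for Overlap along the Transport Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang and Nguyen (2026) limit extrapolation in causal estimation by moving the control covariates only a fraction $t$ of the way toward the treated covariates along the optimal transport map. They select $t$ by constraining a divergence between the control law $P_0$ and the intermediate law $P_t$. We ask how this intermediate overlap is determined by the overlap between the two arms. Suppose that $P_0$ is Gaussian or uniform on a box, and that the propensity odds vary by a factor of at most $\Gamma<9$. We prove that $\chi^2(P_0\|P_t)$ equals $t^2\chi^2(P_0\|P_1)$ up to factors depending only on $\Gamma$, in every dimension and with no smoothness of the propensity score. The threshold is exact: at $\Gamma=9$ the divergence can be infinite at every intermediate time. For every finite $\Gamma$ we obtain an explicit dimension-free moment bound on $dP_0/dP_t$, over the optimal range of exponents. Without any overlap assumption, total variation from a log-concave control law is monotone along the path, and it is the only symmetric $f$-divergence with this property. The main tool is a Jensen inequality for the Jacobian of the interpolated map, proved with a parabolic Monge–Ampère flow.

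## 1 Introduction

Overlap determines how much the control arm of an observational study can reveal about the treated arm. It is normally assessed between the two observed covariate laws, $P_0$ for controls and $P_1$ for treated units. Strict overlap bounds the divergences between these laws regardless of the number of covariates (D'Amour et al., 2021). Transport-based estimators introduce a further, synthetic population, about which the overlap assumption says nothing directly.

**Partial transport.** Let $T$ be the quadratic optimal transport map from $P_0$ to $P_1$. The extrapolation-controlled estimator of Xu, Wang and Nguyen (2026) averages the fitted control regression under
$$
P_t=\bigl((1-t)\,\mathrm{Id}+tT\bigr)_\sharp P_0 .
$$
Their interpolation weight is $\eta=1-t$. They take the largest $t$ for which a discrepancy between $P_0$ and $P_t$ is below a tolerance. For the Wasserstein distance this is explicit, since $W_2(P_0,P_t)=tW_2(P_0,P_1)$. For the $\chi^2$ and Hellinger discrepancies they resort to a grid search.

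**The question.** Does overlap obey a similar law? That is, does a fraction $t$ of the transport cost a corresponding fraction of the overlap, uniformly in the dimension?

**Why upper bounds on the density do not answer it.** Displacement convexity prevents $P_t$ from being too concentrated. The criterion $\chi^2(P_0\|P_t)$ is sensitive to the opposite defect, namely regions that $P_t$ leaves nearly empty. These appear where $T$ stretches some directions and compresses others. The two effects cancel in the Jacobian at $t=1$, so the propensity score does not register them, but they do not cancel at intermediate times. The Jacobian is a product of $d$ factors, so small effects could also accumulate as the dimension $d$ grows.

**Contributions.** We give four results.

*(i) Speed law:* For Gaussian or box-uniform controls with propensity scores in $[\alpha,1-\alpha]$, $\alpha>1/4$, we prove $\chi^2(P_0\|P_t)\asymp t^2\chi^2(P_0\|P_1)$ with constants depending only on $\alpha$.

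*(ii) Persistence of overlap:* For every $\alpha>0$, the ratio $dP_0/dP_t$ has moments of every order below $1/(1-2\alpha)$, with an explicit bound free of the dimension.

*(iii) Exact limits:* Neither range can be enlarged, and log-concavity alone cannot replace the assumption on the controls.

*(iv) Violation of overlap:* For log-concave controls and arbitrary treated laws, we determine which symmetric $f$-divergences are monotone along the path. We also find the sharp factor by which Hellinger distance can fail to be monotone.

### 1.1 Related Work

**Densities along Wasserstein geodesics.** Upper bounds on the interpolated density go back to McCann (1997) and Cordero-Erausquin, McCann and Schmuckenschläger (2001). The concavity in Lemma 2.1 is theirs. In the negative direction, Santambrogio and Wang (2016) showed that interpolation can destroy convexity of the support. Gozlan, Malamut and Waldspurger (2026) showed that it can destroy Poincaré and Talagrand inequalities.

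**Hessian integrability.** Caffarelli (1990), De Philippis, Figalli and Savin (2013) and Schmidt (2013) bounded the Hessian of a convex function in $L^p$ when its determinant is pinched. Wang (1995) showed that $p$ must depend on the pinching. The optimal exponent was recently found by Lu, Yan, Yu and Zhou (2026) in the plane and by Liu and Lu (2026) in every dimension; arXiv:2612.31195 treats global estimates. The exponent $p_*$ below is their exponent, and we do not claim it as new. The closest dimension-free statement we know is Remark 4 of arXiv:2612.42415. It bounds moments of the average Hessian eigenvalue on the torus when the determinant is nearly constant.

**Monotonicity along flows.** Proving an inequality with a specially designed concave function is Burkholder's (1984) method. Nazarov and Volberg (2003) combined it with the heat flow. We use a nonlinear flow of the type studied by Picard and Zhang (2020), together with a variant of the second-order computation of Aubin and Yau (see Yau, 1978).

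**Our work.** Overlap depends on the product of the interpolated eigenvalues, whereas the results above control the largest eigenvalue or the average. In the plane these quantities are comparable. In general, an $L^p$ bound on the largest or average eigenvalue yields directly only an $L^{p/d}$ bound on the product. We bound the product itself, losing nothing in the exponent and with no dependence on $d$ in the constant. This uniformity lets us pass to Gaussian laws by a central limit argument. Our inequality is also an equality at the identity map, which is what gives the speed law.

### 1.2 Organization

Section 2 gives the setup and two examples. Section 3 states the results under strict overlap and applies them to the choice of $t$. Section 4 treats violation of overlap, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 From Transport Maps to Density Ratios

### 2.1 Overlap and Its Measurement

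Throughout, $P_0$ and $P_1$ are absolutely continuous laws on $\mathbb R^d$ with finite second moments. The optimal map is $T=\nabla\varphi$ with $\varphi$ convex. We write $T_t=(1-t)\mathrm{Id}+tT$ and $P_t=(T_t)_\sharp P_0$. Let $e(x)$ be the propensity score and $r$ the probability of treatment.

**Assumption 2.1 (Strict overlap).** There are constants $0<\alpha<\beta<1$ with $\alpha\le e(x)\le\beta$ for all $x$.

The relevant summaries of these bounds are
$$
\Gamma=\frac{\beta(1-\alpha)}{\alpha(1-\beta)},\qquad p_*=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}.
$$
By Bayes' rule, $dP_0/dP_1=\frac{r}{1-r}\frac{1-e}{e}$. This ratio varies by a factor of at most $\Gamma$ and has $P_1$-mean one, so it lies in $[1/\Gamma,\Gamma]$. If $\beta=1-\alpha$, then $p_*=1/(1-2\alpha)$, and $\Gamma<9$ means $\alpha>1/4$.

**Definition 2.1 (Standard law).** A law on $\mathbb R^d$ is *standard* if it is a nondegenerate Gaussian, with any mean and covariance, or is uniform on a rectangular box.

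For $p>1$ set $D_p(P\|Q)=\int(dP/dQ)^p\,dQ$, with value $+\infty$ unless $P\ll Q$. Thus $\chi^2=D_2-1$. We also use $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

### 2.2 The Density Ratio along a Transport Ray

By McCann (1997), each $P_t$ has a density $\rho_t$. The change-of-variables formula holds $P_0$-almost everywhere, with $D^2\varphi$ the pointwise Hessian. Hence
$$
R_t(x):=\frac{\rho_0(T_tx)}{\rho_t(T_tx)}=\frac{\rho_0(T_tx)}{\rho_0(x)}\det\bigl((1-t)I+tD^2\varphi(x)\bigr). \tag{2.1}
$$
Let $\mathbb E$ denote expectation under $P_0$. Then $\mathbb ER_t=P_0(\rho_t>0)\le1$, and
$$
\mathrm{TV}(P_0,P_t)=\mathbb E(1-R_t)_+,\qquad H^2(P_0,P_t)=1-\mathbb E\sqrt{R_t}.
$$
If $P_0\ll P_t$, then $\mathbb ER_t=1$ and $D_p(P_0\|P_t)=\mathbb ER_t^p$.

**Lemma 2.1.** *If $P_0$ is log-concave, then $R_s\ge R_t^{s/t}$ almost surely for $0<s\le t\le1$.*

*Proof.* Both factors on the right of (2.1) are log-concave in $t$, and $R_0=1$. ∎

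### 2.3 Examples: Overlap at the Endpoints versus Overlap in Between

**Example 1 (Nearly perfect overlap, with holes in between).** Let $d\ge2$ and let $P_0$ be uniform on the closed unit ball $K$. Let $P_1$ be any absolutely continuous law on $K$ with nonzero mean, for instance $dP_1=(1+\epsilon x_1)\,dP_0$. Then for every $t\in(0,1)$, the law $P_t$ misses a nonempty open subset of $K$. In particular $\chi^2(P_0\|P_t)=\infty$.

Suppose instead that $P_t$ has support $K$. Every $y\in\partial K$ then equals $(1-t)x+tx'$ for some $(x,x')$ in the compact support of the optimal plan. Since $y$ is an extreme point, $x=x'=y$, so $y\in\partial\varphi(y)$. We may take $\varphi$ Lipschitz. The subgradient inequality shows that $\psi=\varphi-|x|^2/2$ satisfies $|\psi(y)-\psi(y')|\le|y-y'|^2/2$ on the sphere. Hence $\psi$ is constant there. The divergence theorem gives $\int(T-\mathrm{Id})\,dP_0=0$, contradicting the nonzero mean.

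**Example 2 (A remote treated subpopulation).** Let $P_0=\mathrm{Unif}[0,1]$, $\theta\in(0,1)$ and $L>1$. Define $P_1$ through the increasing map $T(x)=x/\theta$ for $x\le\theta$ and $T(x)=x+L$ for $x>\theta$. For $t\ge1/L$,
$$
R_t=1+t(1-\theta)/\theta\ \text{ with probability }\theta,\qquad R_t=0\ \text{ otherwise}. \tag{2.2}
$$
Therefore $H^2(P_0,P_t)=1-\sqrt{\theta^2+t\theta(1-\theta)}$, which is strictly decreasing on $[1/L,1]$. Further transport brings $P_t$ closer to $P_0$ in Hellinger distance.

## 3 Dimension-Free Overlap along the Path

### 3.1 The Speed Law

**Theorem 3.1 (Speed law).** *Let Assumption 2.1 hold with $\Gamma<9$, and let $P_0$ be standard. There is a constant $C_\Gamma$, depending only on $\Gamma$, such that for all $t\in[0,1]$,*
$$
\frac{t^2}{4\Gamma^2}\,\chi^2(P_0\|P_1)\ \le\ \chi^2(P_0\|P_t)\ \le\ C_\Gamma\,t^2\,\chi^2(P_0\|P_1). \tag{3.1}
$$
*The lower bound holds for every $\Gamma$ and every log-concave $P_0$.*

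The constants do not depend on the dimension, the covariance matrix or the shape of the box. The propensity score need only be measurable. The upper bound is proved in the appendix.

*Proof of the lower bound.* We may assume $t>0$ and $P_0\ll P_t$, so that $\mathbb ER_t=\mathbb ER_1=1$. The function $x^{1+t}$ has second derivative at least $t/\Gamma$ on $(0,\Gamma]$. Lemma 2.1 gives
$$
\mathbb E(R_t-1)(R_1-1)\ \ge\ \mathbb ER_1^{1+t}-1\ \ge\ \frac{t}{2\Gamma}\,\mathbb E(R_1-1)^2 .
$$
Now apply the Cauchy–Schwarz inequality to the left side. ∎

### 3.2 Persistence of Overlap and the Exact Threshold

For larger $\Gamma$, a weaker form of overlap survives, again uniformly in the dimension.

**Theorem 3.2 (Persistence of overlap).** *Let $\mu$ be standard, and let $P_i=w_i\mu$ for $i=0,1$. Put $\Gamma_i=\operatorname{ess\,sup}w_i/\operatorname{ess\,inf}w_i$, and suppose $\Gamma_0\Gamma_1\le\Gamma$. For $1<p<p_*$ and all $t\in[0,1]$,*
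$$
D_p(\mu\|P_t)\le\frac{3\,\Gamma_0^{\,p-1}}{p+1-(p-1)\sqrt\Gamma}. \tag{3.2}
$$

Under Assumption 2.1, the theorem applies with the same $\Gamma$ whenever the control law, the treated law or the pooled covariate law is standard. In the pooled case, $w_0\propto1-e$ and $w_1\propto e$. By Hölder's inequality, every Borel set $B$ satisfies
$$
P_t(B)\ge c_{q,\Gamma}\,\mu(B)^q\qquad\text{for each }q>\tfrac12(1+\sqrt\Gamma).
$$
Thus no part of the population of fixed size can be emptied along the path, however many covariates there are. Example 1 shows that this fails for general log-concave laws, even with $\Gamma$ arbitrarily close to one.

**Proposition 3.3 (Exactness of the thresholds).** *Let $d\ge2$ and $\Gamma>1$, and let $P_0$ be standard. There is a law $P_1$ with $\Gamma^{-1/2}\le dP_0/dP_1\le\Gamma^{1/2}$ such that $D_{p_*}(P_0\|P_t)=\infty$ for every $t\in(0,1)$. If $\Gamma\ge9$, then also*
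$$
\chi^2(P_0\|P_t)=\infty\quad(0<t<1),\qquad\lim_{t\downarrow0}\frac{H(P_0,P_t)}{t}=\infty .
$$

With $r=1/2$ and $\Gamma=9$, all propensity scores in this example lie in $[1/4,3/4]$. The underlying failure of Hessian integrability is due to Lu et al. (2026). We include a short lamination proof, in the tradition of Conti, Faraco and Maggi (2005), because we need a compactly supported perturbation with exact density bounds.

### 3.3 A Jensen Inequality for the Interpolated Jacobian

Both upper bounds come from one inequality. Let $\mathbb T=\prod_j(\mathbb R/l_j\mathbb Z)$ be a flat torus of any dimension, with uniform probability measure $m$. Call $\varphi$ *admissible* if $\varphi-|x|^2/2$ is smooth and periodic and $A=D^2\varphi$ is positive definite. Write
$$
a=\det A,\qquad b_t=\det\bigl((1-t)I+tA\bigr).
$$
Since $\nabla\varphi$ induces a diffeomorphism of $\mathbb T$, we have $\int a\,dm=1$.

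**Theorem 3.4 (Jensen inequality).** *Let $p>1$. Let $\Psi$ be a positive function on an open interval $J\subset(0,\infty)$ such that $\Psi(a)$ and $a^p\Psi(a)$ are both concave. If $\varphi$ is admissible and $a$ takes values in $J$, then*
$$
\int b_t^{\,p}\,\Psi(a)\,dm\le\Psi(1)\qquad\text{for all }t\in[0,1]. \tag{3.3}
$$

At $t=0$ and $t=1$, (3.3) is the ordinary Jensen inequality for $\Psi$ and for $a^p\Psi$. The theorem says that these two endpoint conditions suffice along the whole path. The proof deforms $\varphi$ to $|x|^2/2$ by a flow, chosen according to $\Psi$, along which the left side is nondecreasing.

### 3.4 Selecting the Interpolation Parameter

At the population level, the $\chi^2$ rule of Xu, Wang and Nguyen with tolerance $c>0$ selects
$$
t_c=\sup\{t\in[0,1]:\chi^2(P_0\|P_t)\le c\}.
$$
The next statement follows at once from Theorem 3.1 and Proposition 3.3.

**Corollary 3.5 (The selected amount of transport).** *Let $P_0$ be standard, let Assumption 2.1 hold, and suppose that*
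$$
\Delta:=\chi^2(P_0\|P_1)=\frac r{1-r}\,\mathbb E\Bigl[\frac{1-e}{e}\Bigr]-1>0 .
$$
*If $\Gamma<9$, then*
$$
\min\Bigl\{1,\sqrt{c/(C_\Gamma\Delta)}\Bigr\}\le t_c\le\min\Bigl\{1,\,2\Gamma\sqrt{c/\Delta}\Bigr\}.
$$
*For each $\Gamma\ge9$ and $d\ge2$, there are designs with $t_c=0$ for every $c<\Delta$.*

Below the threshold, the propensity score determines the selected amount of transport up to a constant factor. At or above the threshold, the rule can forbid all partial adjustment.

## 4 Monotonicity under Overlap Violation

We now drop Assumption 2.1 and ask whether more transport always means less overlap. For convex $f$ on $(0,\infty)$ with $f(1)=0$, the $f$-divergence of $P_0$ from $P_t$ is
$$
\mathbb Ef(R_t)+f'(\infty)\,(1-\mathbb ER_t). \tag{4.1}
$$
Here $f(0)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$ are defined as limits, and $\infty\cdot0=0$.

**Theorem 4.1 (Monotone discrepancies).** *Let $0<s\le t\le1$.*

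1. *If $P_0$ is log-concave, then $\mathrm{TV}(P_0,P_s)\le\mathrm{TV}(P_0,P_t)$.*
2. *If $P_0$ is log-concave, then $H^2(P_0,P_s)\le(2-s/t)\,H^2(P_0,P_t)$. For $t=1$ the factor is optimal for every $s$.*
3. *Fix $d\ge2$. If a symmetric $f$-divergence is nondecreasing along the path for all log-concave $P_0$ and all $P_1$, it is a multiple of total variation.*

*Proof.* Put $\sigma=s/t$. Lemma 2.1 gives $(1-R_s)_+\le(1-R_t^\sigma)_+\le(1-R_t)_+$, which proves part 1.

The weighted arithmetic–geometric mean inequality gives $x^\sigma+(1-\sigma)x^2\ge(2-\sigma)x$ for $x\ge0$. Take $x=\sqrt{R_t}$ and use $\mathbb ER_t\le1$ to obtain
$$
\mathbb E\sqrt{R_s}\ge(2-\sigma)\,\mathbb E\sqrt{R_t}-(1-\sigma).
$$
This is the inequality in part 2. In Example 2 with $L>1/s$, the ratio $H^2(P_0,P_s)/H^2(P_0,P_1)$ tends to $2-s$ as $\theta\uparrow1$.

For part 3, symmetry lets us average $f(x)$ with $xf(1/x)$, so we may assume that they are equal. Then $f(0)=f'(\infty)=:c$. If $c=\infty$, the choice $dP_1=(1+\epsilon x_1)\,dP_0$ in Example 1 makes (4.1) infinite on $(0,1)$ and finite at $t=1$. Hence $c<\infty$.

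Now take Example 2, adding uniform coordinates that are not moved. By (2.2), the divergence equals $\theta\{f(x)-cx\}$ plus a constant, where $x=1+t(1-\theta)/\theta$ and $t\ge1/L$. Convexity makes $f(x)-cx$ nonincreasing, while the hypothesis makes it nondecreasing on this range. Letting $L\to\infty$ and $\theta\to0$ shows that $f(x)=c(x-1)$ for $x\ge1$. Symmetry gives $f(x)=c|x-1|$. ∎

## 5 Discussion

For standard control laws, overlap is lost along the transport path at a rate set by the propensity score alone, provided that the propensity odds vary by less than a factor of nine. This makes the $\chi^2$ selection rule predictable in high dimension. Outside that range, or for other log-concave controls, the rule can degenerate even under strict overlap.

Two other criteria are safer for log-concave controls. Total variation always gives an interval of feasible values of $t$. The reversed divergence $\chi^2(P_t\|P_0)$ is at most $\Gamma^t-1$ under Assumption 2.1, because Lemma 2.1 gives $dP_t/dP_0\le\Gamma^t$.

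All our results concern population laws, and we have not analyzed estimated maps or estimated divergences. It remains open which control laws besides the standard ones satisfy (3.1). We also do not know whether (3.2) has a dimension-free weak-type version at $p=p_*$.

## Appendix A: Proof Details

### A.1 A Differential Inequality and a Flow

**Notation.** Fix $t\in(0,1)$. For admissible $\varphi$, put
$$
u=\log a,\qquad v=\log b_t,\qquad N=A^{-1},\qquad M=t\bigl((1-t)I+tA\bigr)^{-1}.
$$
Then $0\preceq M\preceq N$. For a symmetric matrix $S$, write $S:D^2f=\operatorname{tr}(SD^2f)$, $\langle\xi,\zeta\rangle_S=\xi^\top S\zeta$ and $|\xi|_S^2=\langle\xi,\xi\rangle_S$. Integrals over the torus are taken against $m$.

**Lemma A.1.** *We have $Q:=N:D^2v-M:D^2u\ge0$.*

*Proof.* Differentiation gives $\partial_iv=\operatorname{tr}(M\partial_iA)$ and $\partial_iM=-M(\partial_iA)M$, and likewise for $u$ and $N$. At a given point, diagonalize $A$, and let $m_i,n_i$ be the diagonal entries of $M,N$. Then
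$$
N:D^2v=\sum_{i,j}n_im_j\varphi_{iijj}-\sum_{i,j,k}n_im_jm_k\varphi_{ijk}^2,
$$
$$
M:D^2u=\sum_{i,j}m_in_j\varphi_{iijj}-\sum_{i,j,k}m_in_jn_k\varphi_{ijk}^2 .
$$
Exchanging $i$ and $j$ in the first line gives $Q=\sum_{i,j,k}m_in_j(n_k-m_k)\varphi_{ijk}^2\ge0$. ∎

The next lemma is a real periodic version of the existence theory of Picard and Zhang (2020). Constants in its proof may depend on all the data, since none of them enters (3.3).

**Lemma A.2.** *Let $G$ be smooth on $\mathbb R$ with $g=G'>0$. From any admissible initial function, the equation*
$$
\partial_s\varphi=G(\log\det D^2\varphi)
$$
*has a smooth admissible solution for all $s\ge0$. The values of $u$ stay in their initial range, and $D^2\varphi\to I$ uniformly along some sequence $s_j\to\infty$.*

*Proof.* The equation is strictly parabolic, so a smooth solution exists for a short time. Put $z=G(u)$ and $\mathcal L=\partial_s-g(u)N:D^2$. We have
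$$
\partial_su=N:D^2z,\qquad\partial_sv=M:D^2z. \tag{A.1}
$$
Thus $\mathcal Lz=0$, and the maximum principle confines $u$ to its initial range. Lemma A.1 gives
$$
\mathcal Lv=-gQ+g'|\nabla u|_M^2\le|g'|\,|\nabla u|_N^2,\qquad\mathcal L(z^2)=-2g^3|\nabla u|_N^2 .
$$
So $v+Cz^2$ is a subsolution for large $C$, and $v$ is bounded above uniformly in time. This bounds the eigenvalues of $A$ from above. The lower bound on $\det A$ then bounds them from below.

The operator $\mathcal L$ is therefore uniformly parabolic. The Krylov–Safonov theorem gives a uniform Hölder bound on $z$, hence on $a$. Caffarelli's (1990) interior $C^{2,\delta}$ estimate for a positive Hölder determinant gives a uniform spatial Hölder bound on $D^2\varphi$. Interpolation with the bound on $\partial_s\varphi=z$ makes $D^2\varphi$ Hölder in time as well. Schauder estimates now bound all its derivatives uniformly in time, so the solution is global.

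Finally, since the cofactor matrix $aN$ is divergence free,
$$
\frac d{ds}\int a\log a=-\int a\,g\,|\nabla u|_N^2 .
$$
Hence along some sequence $s_j\to\infty$, $\nabla u\to0$ in $L^2$ and $D^2\varphi$ converges uniformly to a positive definite $I+D^2\psi$, with $\psi$ periodic. The limit has constant determinant, equal to one because $\int a=1$. The arithmetic–geometric mean inequality shows that $\psi$ is subharmonic, so it is constant. ∎

### A.2 Proof of Theorem 3.4

By continuity we may take $0<t<1$. Averaging the dilates $\Psi(ca)$ over $c$ near one preserves the hypotheses on a neighbourhood of the range of $a$. We may therefore assume that $\Psi$ is smooth. Define functions of $u$ by
$$
h(u)=\Psi(e^u),\qquad g=e^uh^{2/(p-1)},\qquad\omega=\frac{p(p-1)}{p+1}\,gh .
$$
They are positive and satisfy
$$
\omega'=\omega+pgh',\qquad(p+1)\omega=p(p-1)gh. \tag{A.2}
$$
The two concavity assumptions say that
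$$
c_0:=h'-h''=-a^2\Psi''\ge0,
$$
$$
c_1:=c_0-2ph'-p(p-1)h=-a^{2-p}(a^p\Psi)''\ge0 .
$$
Extend $g$ from the initial range of $u$ to a smooth positive function on $\mathbb R$, and run the flow of Lemma A.2 with $G'=g$. We show that $\mathcal I(s)=\int e^{pv}h(u)$ is nondecreasing.

Write $\xi=\nabla u$ and $\zeta=\nabla v$. The matrices $e^uN$ and $e^vM$ are constant multiples of cofactor matrices of Hessians, so they are divergence free. For smooth periodic $f_1,f_2$ it follows that
$$
\int f_1\,N:D^2f_2=-\int\langle\nabla f_1-f_1\xi,\nabla f_2\rangle_N,
$$
$$
\int f_1\,M:D^2f_2=-\int\langle\nabla f_1-f_1\zeta,\nabla f_2\rangle_M .
$$
Together with (A.1), these identities give
$$
\mathcal I'=-\int e^{pv}g\Bigl\{\langle-c_0\xi+ph'\zeta,\xi\rangle_N+p\langle h'\xi+(p-1)h\zeta,\xi\rangle_M\Bigr\},
$$
$$
\int e^{pv}\omega Q=-\int e^{pv}\Bigl\{\langle(\omega'-\omega)\xi+p\omega\zeta,\zeta\rangle_N-\langle\omega'\xi+(p-1)\omega\zeta,\xi\rangle_M\Bigr\}.
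$$
Subtract and apply (A.2). The terms in $\langle\xi,\zeta\rangle_N$ cancel, leaving
$$
\mathcal I'-\int e^{pv}\omega Q=\int e^{pv}\Bigl\{gc_0|\xi|_N^2+p\omega|\zeta|_N^2-(2pgh'+\omega)|\xi|_M^2-2p\omega\langle\xi,\zeta\rangle_M\Bigr\}.
$$
Write $N=(N-M)+M$ and complete the square in the $M$ terms, using (A.2) once more. The result is
$$
\mathcal I'=\int e^{pv}\Bigl\{\omega Q+gc_0|\xi|_{N-M}^2+p\omega|\zeta|_{N-M}^2+gc_1|\xi|_M^2+p\omega|\zeta-\xi|_M^2\Bigr\}.
$$
Every term is nonnegative. Hence $\mathcal I(0)\le\lim_j\mathcal I(s_j)=\Psi(1)$. ∎

### A.3 The Upper Bounds on the Torus

Let $\nu_i=w_im$ have smooth positive densities with $\Gamma_0\Gamma_1\le\Gamma$. Their optimal map is $\nabla\varphi$ for an admissible $\varphi$ satisfying $a=w_0/(w_1\circ\nabla\varphi)$ (Cordero-Erausquin, 1999). Thus $\max a/\min a\le\Gamma$. The interpolant $\nu_t$ has density $w_0(x)/b_t(x)$ at $T_tx$, so
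$$
D_p(m\|\nu_t)=\int b_t^{\,p}\,w_0^{1-p}. \tag{A.3}
$$

**Choice of $\Psi$.** Let $1<p<p_*$, $\gamma=\sqrt\Gamma$ and $\kappa=(p+1)/(p-1)$. The condition $p<p_*$ is equivalent to $\gamma<\kappa$. Define
$$
\Phi(x)=\begin{cases}(\kappa x-1)\,x^{-p},&0<x\le1,\\ \kappa-x,&x\ge1.\end{cases}
$$
This function is $C^2$ and is positive on $(1/\kappa,\kappa)$. Moreover,
$$
\Phi''=-p(p+1)x^{-p-2}(1-x)_+,\qquad(x^p\Phi)''=-p(p+1)x^{p-2}(x-1)_+ .
$$
Its maximum is $\Phi(p/(p+1))=(1+1/p)^p/(p-1)<3/(p-1)$. Since $\Phi(\gamma)=\kappa-\gamma$ and $\Phi(1/\gamma)=(\kappa-\gamma)\gamma^{p-1}$, concavity gives $\Phi\ge\kappa-\gamma$ on $[1/\gamma,\gamma]$.

Put $\bar a=(\max a\cdot\min a)^{1/2}$ and $\Psi(x)=\Phi(x/\bar a)$. Then Theorem 3.4 applies, and $\Psi(a)\ge\kappa-\gamma$.

**The moment bound.** Theorem 3.4 gives
$$
\int b_t^{\,p}\le\frac3{(p-1)(\kappa-\gamma)}=\frac3{p+1-(p-1)\sqrt\Gamma}.
$$
Since $w_0\ge1/\Gamma_0$, (A.3) yields (3.2) on the torus.

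**The speed bound.** Now let $w_0=1$ and $\Gamma<9$, and fix $p=(2+p_*)/2>2$. Below, $C$ depends only on $\Gamma$. Both $a$ and $\bar a$ lie in $[1/\Gamma,\Gamma]$. Set $\epsilon^2=\chi^2(m\|\nu_1)=\int(a-1)^2$. If $\exp(y_i)$ are the eigenvalues of $A$, then
$$
K_t:=\frac{b_t}{a^t}=\prod_ik_t(y_i),\qquad k_t(y)=(1-t)e^{-ty}+te^{(1-t)y}\ge1 .
$$

*Step 1: dependence on $\epsilon$.* By Theorem 3.4,
$$
\int(K_t^p-1)\,a^{pt}\Psi(a)\le\Psi(1)-\int a^{pt}\Psi(a)\le C\epsilon^2 .
$$
The last step is Taylor's formula at $a=1$, whose linear term integrates to zero. The weight $a^{pt}\Psi(a)$ is bounded below, and $K_t\ge1$. Therefore
$$
\int(K_t^p-1)\le C\epsilon^2\qquad\text{for all }t\in[0,1]. \tag{A.4}
$$

*Step 2: dependence on $t$.* Put $\tau=1-2/p$. We have $k_t(0)=1$ and $k_t'(0)=0$. For $t\le\tau$,
$$
k_t''(y)=t(1-t)\bigl\{te^{-ty}+(1-t)e^{(1-t)y}\bigr\}\le t\,(e^y+e^{-\tau y}).
$$
Integrating twice gives $k_t-1\le tB$, where
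$$
B(y)=e^y-1-y+\tau^{-2}(e^{-\tau y}-1+\tau y).
$$
The ratio $B/(k_\tau^{p/2}-1)$ is continuous for $y\ne0$. It has a finite limit at $0$, where both functions vanish to exactly second order. It has a finite limit at $+\infty$ because $(1-\tau)p/2=1$, and at $-\infty$ because $p/2>1$. So it is bounded by a constant $C_1$ depending only on $p$.

Let $t\le t_0:=\min(\tau,1/C_1)$, and put $x_i=k_\tau(y_i)^{p/2}-1\ge0$. The function $c\mapsto\prod_i(1+cx_i)$ is convex on $[0,1]$, so
$$
K_t-1\le\prod_i(1+C_1tx_i)-1\le C_1t\,\bigl(K_\tau^{p/2}-1\bigr).
$$
Since $(x-1)^2\le x^2-1$ for $x\ge1$, (A.4) at time $\tau$ gives $\int(K_t-1)^2\le Ct^2\epsilon^2$. For $t\ge t_0$ the same bound follows directly from (A.4).

*Step 3: conclusion.* Write $b_t-1=a^t(K_t-1)+(a^t-1)$, and note that $|a^t-1|\le\Gamma t|a-1|$. Then
$$
\chi^2(m\|\nu_t)=\int(b_t-1)^2\le C_\Gamma t^2\epsilon^2 .
$$
This is the upper bound in (3.1) on the torus.

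### A.4 Proofs of Theorems 3.1 and 3.2

We realize the transport path as a limit of images of paths on tori.

**Lemma A.3 (Lifting).** *Let $\mu$ be standard and $P_i=w_i\mu$, with $w_i$ smooth and bounded away from $0$ and $\infty$. In the box case, assume that each $w_i$ is constant near the boundary. There are flat tori $(\mathbb T_n,m_n)$ and maps $F_n:\mathbb T_n\to\mathbb R^d$ such that the probability measures $\nu_i^n\propto(w_i\circ F_n)\,m_n$ have smooth densities, and*
$$
(F_n)_\sharp m_n\Rightarrow\mu,\qquad(F_n)_\sharp\nu_t^n\Rightarrow P_t\quad\text{for every }t\in[0,1].
$$

*Proof.* First let $\mu$ be Gaussian. After a rigid motion, $\mu=N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\sigma_j^2)$. Take $\mathbb T_n=\prod_{j\le d}(\mathbb R/2\pi\sigma_j\mathbb Z)^n$, and let $F=F_n$ have components
$$
F^j(\theta)=\sigma_j\sqrt{2/n}\,\sum_{l=1}^n\cos(\theta_{jl}/\sigma_j).
$$
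The central limit theorem gives $F_\sharp m_n\Rightarrow\mu$. Hence the normalizing constants of $\nu_i^n$ tend to one, and $F_\sharp\nu_i^n\Rightarrow P_i$ for $i=0,1$. The gradients $\nabla F^j$ are mutually orthogonal, and
$$
\operatorname{div}\nabla F^j=-\frac{F^j}{\sigma_j^2},\qquad S_j:=|\nabla F^j|^2=\frac2n\sum_l\sin^2\frac{\theta_{jl}}{\sigma_j},\qquad|\nabla S_j|\le\frac2{\sigma_j\sqrt n}.
$$
Also $S_j\le2$, and $S_j=1+O_p(n^{-1/2})$ under $m_n$, hence under $\nu_0^n$.

*Step 1: $\limsup_nW_2(\nu_0^n,\nu_1^n)\le W_2(P_0,P_1)$.* The optimal map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). Thus $U_s=(T-\mathrm{Id})\circ T_s^{-1}$ is smooth on $[0,1]\times\mathbb R^d$. Let $\Theta_s$ be the flow on $\mathbb T_n$ of the field $V_s=\sum_jU_s^j(F)\nabla F^j$. Along this flow,
$$
\frac d{ds}F^j=S_jU_s^j(F),\qquad\operatorname{div}V_s=\sum_j\Bigl\{S_j\,\partial_jU_s^j(F)-\frac{F^jU_s^j(F)}{\sigma_j^2}\Bigr\}.
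$$

Fix $L>0$, and let $E_n=\{|F|\le L,\ \max_j|S_j-1|\le n^{-1/4}\}$. Take $\theta\in E_n$ and put $x=F(\theta)$. As long as $F(\Theta_s\theta)$ is within distance one of $T_sx$, the speed $|V_s|$ is bounded independently of $n$. Consequently $S_j(\Theta_s\theta)=1+O(n^{-1/4})$. Gronwall's inequality gives $F(\Theta_s\theta)=T_sx+O(n^{-1/4})$, so for large $n$ this holds on all of $[0,1]$.

Uniformly on $E_n$, we conclude that $\operatorname{dist}(\theta,\Theta_1\theta)\le|Tx-x|+o(1)$ and
$$
\begin{aligned}
\log\det D\Theta_1(\theta)&=\int_0^1\bigl\{\operatorname{div}U_s(y)-y^\top\Sigma^{-1}U_s(y)\bigr\}\Big|_{y=T_sx}\,ds+o(1)\\
&=\log\frac{w_0(x)}{w_1(Tx)}+o(1).
\end{aligned}
$$
The second equality follows from Liouville's formula and $T_\sharp P_0=P_1$. Therefore $\Theta_1$ sends $(1-o(1))\,\nu_0^n|_{E_n}$ to a measure dominated by $\nu_1^n$, at cost at most $W_2^2(P_0,P_1)+o(1)$.

The two remaining measures have a common mass $\delta_n\to\delta=P_0(|x|>L)$. After normalization, their densities with respect to $m_n$ are at most $C/\delta_n$. Talagrand's (1996) inequality says that the squared $W_2$ distance to $N(0,I)$ is at most twice the relative entropy. The measure $m_n$ is the image of $N(0,I)$ under a coordinatewise map with Lipschitz constant $\sqrt{2\pi}\max_j\sigma_j$. So the same inequality holds for $m_n$, with a constant independent of $n$. By the triangle inequality, the remainders can be coupled at cost at most $C\delta_n\log(C/\delta_n)$. Let $n\to\infty$ and then $L\to\infty$.

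*Step 2: identification of the limit.* Let $(\theta_s)_{s\in[0,1]}$ be the random geodesic of the optimal coupling of $\nu_0^n$ and $\nu_1^n$, and let $\ell_n$ be its length. By Step 1, $\ell_n$ is tight. The gradient bound on $S_j$ then gives $\sup_s|S_j(\theta_s)-1|\to0$ in probability. Hence
$$
|F(\theta_s)-F(\theta_{s'})|\le(1+o_p(1))\,|s-s'|\,\ell_n .
$$
Let $(X_0,X_t,X_1,\ell)$ be any subsequential limit in law of $(F(\theta_0),F(\theta_t),F(\theta_1),\ell_n)$. Then $X_0\sim P_0$ and $X_1\sim P_1$, and
$$
|X_t-X_0|\le t\ell,\qquad|X_1-X_t|\le(1-t)\ell,\qquad\mathbb E\ell^2\le W_2^2(P_0,P_1)\le\mathbb E|X_1-X_0|^2 .
$$
These inequalities force $\ell=|X_1-X_0|$, optimality of $(X_0,X_1)$, and $X_t=(1-t)X_0+tX_1$. The optimal plan is unique, so $X_t\sim P_t$.

*The box.* For $\prod_j[0,l_j]$, use the single torus $\prod_j(\mathbb R/2l_j\mathbb Z)$ and the folding map $F$ onto the box. Reflecting the optimal plan gives the inequality of Step 1. Since $F$ is $1$-Lipschitz, the argument of Step 2 applies. ∎

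**Completion of the proofs.** The functional $D_p$ is jointly lower semicontinuous under weak convergence, and it does not increase under a common pushforward (Ambrosio, Gigli and Savaré, 2008, Section 9.4). For $w_i$ as in Lemma A.3, it follows that
$$
D_p(\mu\|P_t)\le\liminf_nD_p(m_n\|\nu_t^n).
$$
The lifted densities vary by factors of at most $\Gamma_i$, and the bounds of Section A.3 do not depend on the torus. This proves (3.2) for such $w_i$. When $w_0=1$, we also have
$$
1+\chi^2(m_n\|\nu_1^n)=\int w_1(F)\,dm_n\int\frac{dm_n}{w_1(F)}\ \longrightarrow\ 1+\chi^2(P_0\|P_1),
$$
which proves the upper bound in (3.1).

For measurable $w_i$, take almost everywhere convergent approximations as in Lemma A.3, with values in the same ranges, and renormalize. Stability and uniqueness of optimal plans (Villani, 2009, Theorem 5.20) show that the interpolants converge weakly to $P_t$. Lower semicontinuity on the left and dominated convergence on the right complete both proofs. ∎

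### A.5 Proof of Proposition 3.3

Put $\gamma=\sqrt\Gamma$, $p=p_*$ and $\mathcal U=\{A\succ0:1/\gamma<\det A<\gamma\}$. For $A\in\mathcal U$ and an open box $O$, define
$$
\mathcal Q(A)=\sup\Bigl\{\frac1{|O|}\int_O(A_{11}+\partial_{11}\psi)^p\,dx:\ \psi\in C_c^\infty(O),\ A+D^2\psi\in\mathcal U\Bigr\}.
$$
The value does not depend on $O$. Indeed, any box can be nearly filled with disjoint homothetic copies of any other, and quadratic rescaling preserves Hessians.

*Step 1: concavity in each diagonal entry.* Let $A=\theta A'+(1-\theta)A''$, where $A',A''\in\mathcal U$ differ only in the entry $(j,j)$. The segment $[A',A'']$ lies in $\mathcal U$, because the determinant is affine on it. Let $E_{jj}$ be the corresponding matrix unit. Choose a smooth $1$-periodic function $f$ such that $A+f''E_{jj}$ stays on the segment, and equals $A'$ and $A''$ on intervals of lengths close to $\theta$ and $1-\theta$. Let $\phi\in C_c^\infty(O;[0,1])$ equal one on a box that nearly fills $O$.

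For $\psi=n^{-2}\phi(x)f(nx_j)$, the matrix $A+D^2\psi$ is within $O(1/n)$ of the segment, so it lies in $\mathcal U$ for large $n$. It equals $A'$ and $A''$ on finite unions of boxes with volume fractions close to $\theta$ and $1-\theta$. Adding competitors for $A'$ and $A''$ in those boxes yields
$$
\mathcal Q(A)\ge\theta\mathcal Q(A')+(1-\theta)\mathcal Q(A'').
$$

*Step 2: $\mathcal Q(I)=\infty$.* The change of variables $(x_1,x_2)\mapsto(cx_1,x_2/c)$ preserves the constraint. Hence
$$
\mathcal Q\bigl(\operatorname{diag}(\lambda_1,\lambda_2,1,\dots,1)\bigr)=\lambda_1^p\,q(\lambda_1\lambda_2)
$$
for some $q:(1/\gamma,\gamma)\to[1,\infty]$. By Step 1, both $q(a)$ and $a^pq(a)$ are concave. Suppose $q(1)<\infty$. Then $q$ is finite everywhere, and we may set $\sigma=q'_+(1)/q(1)$. The tangent to $q$ at $1$ is positive at $\gamma$, and the tangent to $a^pq$ at $1$ is positive at $1/\gamma$. This means
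$$
-\sigma<\frac1{\gamma-1},\qquad p+\sigma<\frac\gamma{\gamma-1}.
$$
Adding the two inequalities gives $p<p_*$, a contradiction.

*Step 3: the treated law.* Choose disjoint cubes $O_n$, shrinking to a point, inside a closed ball in the interior of the support of $P_0$. By Step 2 there are $\psi_n\in C_c^\infty(O_n)$ with $I+D^2\psi_n\in\mathcal U$ and
$$
\int_{O_n}(1+\partial_{11}\psi_n)^{p_*}\,dx\ge1. \tag{A.5}
$$
The determinant of $I+D^2\psi_n$ ranges over a compact subset of $(1/\gamma,\gamma)$. Tiling $O_n$ with rescaled copies makes $\|\nabla\psi_n\|_\infty$ as small as desired without changing the distribution of the Hessian. We can therefore ensure that (2.1), at $t=1$, lies in $(1/\gamma,\gamma)$ on $O_n$.

The function $\varphi=|x|^2/2+\sum_n\psi_n$ is a pointwise limit of convex functions, so it is convex. Its gradient maps each $O_n$ diffeomorphically onto itself and is the identity almost everywhere else. Thus $\nabla\varphi$ is the optimal map to $P_1=(\nabla\varphi)_\sharp P_0$, and $P_1$ has the required density bounds. On $O_n$,
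$$
R_t\ge c\,t(1-t)^{d-1}(1+\partial_{11}\psi_n),
$$
with $c>0$ independent of $n$. Summing (A.5) gives $\mathbb ER_t^{p_*}=\infty$ for $0<t<1$.

If $\Gamma\ge9$, then $p_*\le2$, so $\chi^2(P_0\|P_t)=\infty$. Moreover, on $O_n$,
$$
\partial_tR_t\big|_{t=0}=\operatorname{tr}D^2\psi_n+\nabla\log\rho_0\cdot\nabla\psi_n\ge(1+\partial_{11}\psi_n)-C,
$$
so this derivative is not square integrable. Since $H^2(P_0,P_t)\ge\frac12\mathbb E(\sqrt{R_t}-1)^2$, Fatou's lemma gives $H(P_0,P_t)/t\to\infty$ as $t\downarrow0$. ∎
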